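\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\BB}{\mathbb{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\co}{conv}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{A short proof of the Davydov--Paulauskas theorem on Gaussian convex hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\renewcommand{\thefootnote}{}
\footnotetext{\textit{MSC subject classifications.} Primary 60G15, secondary 60F15, 60D05.}
\footnotetext{\textit{Key words and phrases.} Gaussian maxima, convex hull, concentration ellipsoid.}}

\begin{abstract}
Consider a centered Gaussian sequence $\{X_n\}$ in a separable Banach space which converges weakly to $X$. Assume that, for each continuous linear functional $\theta$, the covariance of $\langle X_n,\theta\rangle$ and $\langle X_m,\theta\rangle$ tends to zero as $n,m,|n-m|\to\infty$. Davydov and Paulauskas showed that the sets
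$$
(2\ln n)^{-1/2}\co\{X_1,\ldots,X_n\}
$$
then tend almost surely, in the Hausdorff metric, to the concentration ellipsoid of $X$. We give a short elementary proof under the same assumptions. It rests on two inequalities, each derived in a few lines from the independence of uncorrelated jointly Gaussian variables. Talagrand's lemma, Slepian's inequality and the Skorokhod representation are not needed.
\end{abstract}

\section{Introduction and formulation of results}

Throughout, $\BB$ is a real separable Banach space, $\BB^*$ is its dual, and $\langle x,\theta\rangle$ is the value of $\theta\in\BB^*$ at $x\in\BB$. We write $\co A$ for the closed convex hull of $A$ and $\Rightarrow$ for weak convergence, and we put $b(n)=\sqrt{2\ln n}$, $n\ge2$.

Nonempty compact subsets of $\BB$ are compared by means of the Hausdorff distance $d$. For convex compact sets the Hahn--Banach theorem expresses $d$ through the support functions $M_A(\theta)=\sup_{x\in A}\langle x,\theta\rangle$:
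\begin{equation}\label{haus}
d(A,B)=\sup_{\|\theta\|\le1}|M_A(\theta)-M_B(\theta)|.
\end{equation}

The \emph{concentration ellipsoid} $\EE$ of a centered Gaussian element $X$ of $\BB$ is the closed unit ball of its reproducing kernel Hilbert space. It is a compact convex symmetric set, and it consists of the vectors $E(\zeta X)$, where $\zeta$ is a real random variable with $E\zeta^2\le1$; see \cite[Chapter 8]{LT}. Thus, by the Cauchy--Schwarz inequality,
\begin{equation}\label{supp}
M_{\EE}(\theta)=\bigl(E\langle X,\theta\rangle^2\bigr)^{1/2}.
\end{equation}

This ellipsoid describes the shape of the convex hull
$$
W_n=\co\{X_1,\ldots,X_n\}
$$
of a large Gaussian sample. For independent copies of $X$, the a.s.\ convergence $b(n)^{-1}W_n\to\EE$ follows from Goodman's theorem of 1988 \cite{Goodman}; see also \cite{Dav}. Independence was replaced by weak dependence by Davydov and Dombry \cite{DD} for stationary processes in $\RR^d$, and by Davydov and Paulauskas \cite{DP1} for $\BB$-valued fields with a common marginal law. For real stationary sequences the statement goes back to Berman \cite{Berman} and Pickands \cite{Pickands}. In \cite{DP2} Davydov and Paulauskas allowed the marginal laws to vary. The purpose of this note is to give a simpler proof of their theorem.

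\begin{teo}[\cite{DP2}]\label{main}
Let $\{X_n\}$ be a centered Gaussian sequence in $\BB$ such that
\begin{equation}\label{weak}
X_n\Rightarrow X
\end{equation}
and, for each $\theta\in\BB^*$,
\begin{equation}\label{dep}
E\langle X_n,\theta\rangle\langle X_m,\theta\rangle\to0
\quad\text{as}\quad \min\{n,m,|n-m|\}\to\infty .
\end{equation}
If $\EE$ is the concentration ellipsoid of $X$, then with probability one
$$
d\bigl(b(n)^{-1}W_n,\EE\bigr)\to0,\qquad n\to\infty.
$$
\end{teo}

The only earlier proof known to us is that of \cite{DP2}. It takes the case $\BB=\RR$ from the main theorem of \cite{DP1}, where the lower bound comes from Slepian's inequality. For general $\BB$ it shows that the normalized hulls eventually lie in any neighborhood of $\EE$. This step uses the Skorokhod representation, a uniform version of Fernique's theorem, and Talagrand's lemma \cite{Tal} on the distance from $X$ to the multiples of $\EE$. Further lemmas of \cite{DP1} on sequences of compact sets finish the argument.

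We keep the two-step plan of \cite{DP2}. From \cite{Dav,DP1} we also keep the use of support functions, and from \cite{DP1} the passage to a weakly correlated subsequence. The simplification is in the content of the two steps. On the line, Gaussian comparison is replaced by the observation that at most one coordinate of a vector can exceed all the others (Lemma \ref{low}). In the general case we make no sharp infinite-dimensional estimate at all. It is enough to put the normalized hulls into \emph{some} fixed compact set, however large, since finitely many functionals then control the Hausdorff distance. Tightness provides such a set (Lemma \ref{fer}). Besides (\ref{haus}), (\ref{supp}) and basic properties of Gaussian laws, we quote only the Borel--Cantelli lemma and the compactness theorems of Prokhorov, Mazur and Arzel\`a--Ascoli.

We close this section with three remarks, none of which is used in the proof.

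\begin{remark}
Lemma \ref{fer} and its proof are Fernique's \cite{Fer}; the proof is included to keep the note self-contained. The passage from tightness to exponential tightness of Gaussian laws is known in large deviation theory, see \cite{Baldi}. In Lemma \ref{low} we regress on one coordinate and split according to the position of the maximum. This device is used in \cite{CCK} to bound the density of a Gaussian maximum, and the count of disjoint events resembles Talagrand's proof of the dual Sudakov inequality \cite[Section 3.3]{LT}. Sharper lower-tail bounds are available \cite{LY}; the merit of Lemma \ref{low} is its short proof.
\end{remark}

\begin{remark}
Condition (\ref{weak}) is used twice: it gives convergence of the variances of $\langle X_n,\theta\rangle$, and it gives tightness. The first property alone is not enough. Let $\{\xi_n\}$ be i.i.d.\ $N(0,1)$ and $X_n=\xi_ne_n$, where $\{e_n\}$ is the standard basis of $\ell^2$. Then (\ref{dep}) holds and all these variances tend to zero, but $d(b(n)^{-1}W_n,\{0\})=b(n)^{-1}\max_{k\le n}|\xi_k|\to1$ a.s.
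\end{remark}

\begin{remark}
In Goodman's setting the distance from $X_n$ to $b(n)\EE$ tends to zero even without normalization. This is no longer so under the assumptions of Theorem \ref{main}. With the same $\xi_n$, take
$$
X_n=\bigl(\xi_{2n-1},\;b(2n)^{-1/2}\xi_{2n}\bigr)\in\RR^2 .
$$
Here $\EE=[-1,1]\times\{0\}$. Since a.s.\ $\xi_{2n}>b(2n)/2$ infinitely often, the distance from $X_n$ to the line containing $\EE$ is unbounded. So the intermediate relation (10) in the arXiv version of \cite{DP2} holds in general only after the distance in it is divided by $b(n)$. The theorem itself is not affected.
\end{remark}

\section{Proofs}

\noindent\textit{Proof of Theorem \ref{main}.}
Convergence of characteristic functions in (\ref{weak}) shows that $X$ is centered Gaussian and that $E\langle X_n,\theta\rangle^2\to E\langle X,\theta\rangle^2$ for each $\theta\in\BB^*$. For a standard normal variable $\eta$ we shall use the familiar relations
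\begin{equation}\label{tail}
\PP\{\eta\ge t\}\le e^{-t^2/2}\quad(t\ge0),\qquad
\ln\PP\{\eta\ge t\}\sim-t^2/2\quad(t\to\infty).
\end{equation}

\medskip
\noindent\textbf{I. The real line.}
Let $\BB=\RR$. Denote by $\sigma_k$ and $\sigma$ the standard deviations of $X_k$ and $X$, so that $\sigma_k\to\sigma$, and put $V_n=\max_{k\le n}X_k$. We claim that
\begin{equation}\label{scalar}
V_n/b(n)\to\sigma\quad\text{a.s.}
\end{equation}

Given $s>\sigma$, take $a>1$ with $a\sigma^2<s^2$. By (\ref{tail}), $\PP\{X_k>s\,b(k)\}\le k^{-a}$ for large $k$, so a.s.\ $X_k\le s\,b(k)$ for all but finitely many $k$. As $b(n)$ increases to infinity and $s>\sigma$ is arbitrary, $\limsup_n V_n/b(n)\le\sigma$ a.s. Since $V_n\ge X_1$, this settles the case $\sigma=0$. For $\sigma>0$ the lower bound comes from the following lemma.

\begin{lem}\label{low}
Let $\eta_1,\ldots,\eta_m$ be jointly Gaussian $N(0,1)$ variables whose correlations satisfy $|\rho_{ij}|\le r$ for $i\ne j$, where $0<r<1/2$. If $t>0$ and $p=\PP\{\eta_1\ge t\}$, then
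$$
\PP\Bigl\{\max_{j\le m}\eta_j<(1-2r)t\Bigr\}\le p+\frac1{mp}.
$$
\end{lem}

\begin{proof}
The variables $\eta_j-\rho_{ij}\eta_i$ are uncorrelated with $\eta_i$, so the event
$$
G_i=\{\eta_j-\rho_{ij}\eta_i<(1-r)t\ \text{ for all } j\ne i\}
$$
is independent of $\eta_i$. On $G_i\cap\{\eta_i\ge t\}$ we have $\eta_j<(1-r)t+r\eta_i\le\eta_i$ for all $j\ne i$. These $m$ intersections are therefore disjoint, whence $p\sum_i\PP(G_i)\le1$. Fix $i$ with $\PP(G_i)\le1/(mp)$.

Suppose that $\max_j\eta_j<(1-2r)t$. Then either $\eta_i\le-t$, which is an event of probability $p$, or $|\eta_i|<t$. In the second case $\eta_j-\rho_{ij}\eta_i<(1-2r)t+rt$ for all $j\ne i$, that is, $G_i$ occurs.
\end{proof}

Fix $r\in(0,1/2)$. By (\ref{dep}) and $\sigma_k\to\sigma>0$, there is an integer $L$ such that $\sigma_{iL}\ge(1-r)\sigma$ for all $i\ge1$ and the variables $\eta_i=X_{iL}/\sigma_{iL}$ have pairwise correlations in $[-r,r]$. Apply Lemma \ref{low} with $t=(1-r)b(m)$. By (\ref{tail}), $p=m^{-(1-r)^2+o(1)}$. Hence $p+1/(mp)=O(m^{-c})$ for some $c>0$, and this is summable over $m=2,4,8,\ldots$ By the Borel--Cantelli lemma, a.s.
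$$
V_{mL}\ge(1-2r)(1-r)^2\sigma\,b(m)
$$
whenever $m$ is a sufficiently large power of $2$. For large $n$ choose such an $m$ with $mL\le n<2mL$. Then $V_n\ge V_{mL}$ and $b(m)/b(n)\to1$, so
$$
\liminf_n V_n/b(n)\ge(1-2r)(1-r)^2\sigma\quad\text{a.s.}
$$
Letting $r\to0$ along a sequence, we obtain (\ref{scalar}).

\medskip
\noindent\textbf{II. An arbitrary space $\BB$.}
Let $M_n$ be the support function of $b(n)^{-1}W_n$. For each fixed $\theta\in\BB^*$, relation (\ref{scalar}) for the sequence $\{\langle X_k,\theta\rangle\}$, together with (\ref{supp}), gives
\begin{equation}\label{point}
M_n(\theta)=\frac1{b(n)}\max_{k\le n}\langle X_k,\theta\rangle\to M_{\EE}(\theta)\quad\text{a.s.}
\end{equation}
In view of (\ref{haus}), it remains to make this convergence uniform over $\|\theta\|\le1$.

\begin{lem}[Fernique]\label{fer}
Let $Y$ be a centered Gaussian element of $\BB$, and let $K$ be a closed convex symmetric set with $\PP\{Y\in K\}\ge3/4$. Then
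$$
\PP\{Y\notin4\cdot2^{j/2}K\}\le3^{-2^j},\qquad j=0,1,2,\ldots
$$
\end{lem}

\begin{proof}
Let $Y'$ be an independent copy of $Y$. Comparing covariances, we see that $Y_\pm=(Y\pm Y')/\sqrt2$ are again two independent copies of $Y$. Let $t>0$. If $Y'\in K$ and $Y\notin(1+\sqrt2\,t)K$, then neither $Y_+$ nor $Y_-$ lies in $tK$, because $Y=\sqrt2\,Y_\pm\mp Y'$. Thus
$$
\tfrac34\,\PP\{Y\notin(1+\sqrt2\,t)K\}\le\PP\{Y\notin tK\}^2 .
$$
So the function $q(t)=\frac43\PP\{Y\notin tK\}$ satisfies $q(1+\sqrt2\,t)\le q(t)^2$ and $q(1)\le1/3$. By induction $q(t_j)\le3^{-2^j}$, where $t_j=\sum_{i=0}^j2^{i/2}<4\cdot2^{j/2}$.
\end{proof}

A weakly convergent sequence of laws on $\BB$ is tight (Prokhorov), so there is a compact set $K_0$ with $\PP\{X_k\in K_0\}\ge3/4$ for all $k$. The closed convex hull of a compact set is compact (Mazur), so
$$
K=\co\bigl(K_0\cup(-K_0)\cup\EE\bigr)
$$
is compact, convex and symmetric. By Lemma \ref{fer},
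$$
\PP\bigl\{X_k\notin4\cdot2^{j/2}K\ \text{ for some } k\le e^{2^j}\bigr\}\le(e/3)^{2^j},
$$
which is summable in $j$. If $2^{j-1}<\ln n\le2^j$, then $n\le e^{2^j}$ and $2^{j/2}<b(n)$. The Borel--Cantelli lemma therefore shows that a.s.
\begin{equation}\label{trap}
b(n)^{-1}W_n\subset4K\quad\text{for all large } n.
\end{equation}

Fix $\ve>0$. On the compact set $4K$ the functionals with $\|\theta\|\le1$ are uniformly bounded and $1$-Lipschitz. By the Arzel\`a--Ascoli theorem they have a finite, nonrandom $\ve$-net $\theta_1,\ldots,\theta_N$ for the uniform norm on $4K$. Replacing $\theta$ by the nearest $\theta_i$ changes the support function of any nonempty subset of $4K$ by at most $\ve$. Since $\EE\subset4K$, it follows from (\ref{haus}) and (\ref{trap}) that a.s., for all large $n$,
$$
d\bigl(b(n)^{-1}W_n,\EE\bigr)\le2\ve+\max_{i\le N}|M_n(\theta_i)-M_{\EE}(\theta_i)|.
$$
By (\ref{point}) the maximum tends to zero a.s. Letting $\ve\to0$ along a sequence completes the proof of Theorem \ref{main}. \hfill$\Box$

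\end{document}
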